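\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Hu}{\mathcal{H}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Kinf}{\mathcal{K}_{\infty}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}

\title[Exact conditions for IOSS and state-norm estimation]{Exact conditions for uniform input/output-to-state stability and near-optimal state-norm estimation under restricted switching}
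\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study uniform input/output-to-state stability (IOSS) and state-norm estimation for finite families of locally Lipschitz systems with continuous outputs, switched by signals from a shift-invariant class. Estimators are locally Lipschitz differential equations. For every class with a positive minimum dwell time we prove two results. First, we give a necessary and sufficient condition for IOSS and a formula for the pointwise infimum of the IOSS gains. Neither Lyapunov functions nor a stable subsystem are needed. Second, IOSS is equivalent to the existence of a state-norm estimator. A scalar, non-switched linear filter, driven by nonlinear functions of the input and output norms, reproduces any IOSS gains up to any factor \(c>1\), and \(c=1\) is in general impossible. We then determine exactly the classes on which this recovery of gains holds for every family, and characterize the existence of estimators on all other classes as well. An example shows that without a minimum dwell time an IOSS system may have no estimator.
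\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

A system is input/output-to-state stable (IOSS) if, up to a decaying transient, its state is bounded in terms of its past inputs and outputs. A state-norm estimator is a dynamical system that computes such a bound on line. Kundu \cite{K23} studied both notions for switched nonlinear systems whose switches follow a given graph and whose dwell times lie in a given interval \([\delta,\Delta]\). Theorem 1 of \cite{K23} derives IOSS from linearly comparable Lyapunov-like functions and a dwell time inequality, which forces \(\Delta<2\delta\), provided that no unstable subsystem follows another one. Theorem 2 of \cite{K23} constructs a periodically switched estimator under the same hypotheses and further inequalities on its parameters.

Other sufficient conditions for IOSS under restricted switching use switching frequencies \cite{K22} or contractive walks on a graph \cite{K24}. Estimators for the signals of \cite{K22} are left open in \cite{K23}, and the case in which only unstable subsystems are active is left open in \cite{K24}. M\"uller and Liberzon \cite{ML} treat IOSS and estimators under average dwell time, again from Lyapunov-like functions. That IOSS by itself yields an estimator was proved by Krichman, Sontag and Wang \cite{KSW} for time-invariant systems. There are counterparts for arbitrary switching \cite{GM} and for hybrid systems without inputs \cite{CT}. These three results rest on converse Lyapunov theorems, which do not keep track of the gains. Converse Lyapunov theorems for asymptotic stability under dwell time restrictions appear in \cite{DR,DRT}.

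We work with trajectories instead. Throughout, the family is finite, the vector fields are locally Lipschitz, the outputs are continuous, the class of switching signals is shift-invariant, and estimates are uniform over the class. We introduce a property of classes called regularity. Every class with a positive minimum dwell time has it, whatever other restrictions define the class. Our results are the following.
\begin{itemize}[leftmargin=*]
\item On a regular class, IOSS is equivalent to three conditions on the convexified solutions with bounded input and output. The same solutions determine the pointwise infimum of the gains (Theorem \ref{t:ioss}). Theorem 1 of \cite{K23} follows under weaker hypotheses (Corollary \ref{c:lyap}).
\item On any class, these three conditions are equivalent to the existence of a locally Lipschitz estimator. On a regular class, a scalar linear filter that does not know the switching signal reproduces any IOSS gains up to any factor \(c>1\) (Theorem \ref{t:est}).
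\item This recovery of gains holds for every family \emph{if and only if} the class is regular, and the factor cannot be \(c=1\) (Theorem \ref{t:sharp}).
\end{itemize}
We are not aware of an earlier version of the recovery of gains, even for a single subsystem.

Several ideas are borrowed. Deducing uniform estimates from properties of individual solutions follows the separation principles of \cite{SW,AISW}. Weak\(^*\) limits of switching signals and limiting zero-output solutions are used in \cite{MG} to prove asymptotic stability. Passing from supremum estimates to integral estimates without Lyapunov functions is done in \cite{HM} for systems without outputs. Gain-preserving fading-memory forms of input-to-state stability (ISS), in the supremum norm, are due to Gr\"une \cite{Gr}.

\medskip
{\bf Notation}. We write \(\norm{\cdot}\) for the Euclidean norm and \(\norm{\cdot}_I\) for its essential supremum over \(I\). Further, \(a\vee b=\max\{a,b\}\), \(a_+=a\vee0\), \(\co\) is the convex hull, and \(e_p\) is the \(p\)-th unit vector. The comparison classes \(\mathcal K\), \(\Kinf\), \(\KL\) are the usual ones, and their members are continuous.

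\section{Problem statement}\label{s:prob}

Let \(\P=\{1,\dots,N\}\). For \(p\in\P\), let \(f_p:\R^d\times\R^m\to\R^d\) be locally Lipschitz and \(h_p:\R^d\to\R^{m'}\) continuous, with \(f_p(0,0)=0\) and \(h_p(0)=0\). This \emph{family} generates the switched system
\begin{equation}\label{e:sys}
\dot x(t)=f_{\sigma(t)}(x(t),v(t)),\qquad y(t)=h_{\sigma(t)}(x(t)).
\end{equation}
Inputs \(v\) are measurable and essentially bounded. Switching signals \(\sigma:[0,\infty[\,\to\P\) are right-continuous and have finitely many switches on bounded intervals; they form the set \(\Sw\).

A \emph{class} is a nonempty set \(\Cl\subseteq\Sw\) such that \(\sigma(s+\cdot)\in\Cl\) whenever \(\sigma\in\Cl\) and \(s\ge0\). It has \emph{minimum dwell time} \(\delta>0\) if any two switches of any of its signals are at least \(\delta\) apart. A \emph{trajectory} is a solution of \eqref{e:sys} on a compact interval \([0,t]\) with \(\sigma\in\Cl\). Forward completeness is not assumed.

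\begin{definition}\label{d:ioss}
The system \eqref{e:sys} is \emph{IOSS on \(\Cl\)} if there are \(\beta\in\KL\) and \(\chi_1,\chi_2\in\Kinf\) such that every trajectory satisfies
\begin{equation}\label{e:ioss}
\norm{x(t)}\le\beta(\norm{x(0)},t)+\bigl(\chi_1(\norm{v}_{[0,t]})\vee\chi_2(\norm{y}_{[0,t]})\bigr).
\end{equation}
We then call \((\chi_1,\chi_2)\) \emph{IOSS gains}. We always take \(\beta(r,0)\ge r\).
\end{definition}

Up to a change of comparison functions, this is the uniform IOSS of \cite{K23}. The signals considered there are the following. The set \(\Sw_\Rr\) consists of the signals whose switches belong to a given set \(E(\P)\) and whose dwell times lie in \([\delta,\Delta]\), where \(0<\delta\le\Delta<\infty\). Fix a partition \(\P=\P_S\sqcup\P_U\) and \(\check\delta,\hat\Delta\in[\delta,\Delta]\). The subset \(\Sw'_\Rr\) consists of the signals that never switch within \(\P_U\), dwell at least \(\check\delta\) on \(\P_S\), and dwell at most \(\hat\Delta\) on \(\P_U\). We denote by \(\Cl_\Rr\) and \(\Cl'_\Rr\) the classes of all shifts of these signals.

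Passing to shifts costs nothing for a subset of \(\Sw_\Rr\) that, like \(\Sw_\Rr\) and \(\Sw'_\Rr\), is invariant under shifts by switching instants. A shifted signal agrees with one member of the subset until its first switch, at a time at most \(\Delta\), and continues as another member. Two applications of \eqref{e:ioss} on the subset thus give an estimate of the same form on the class.

As estimators we admit systems of any finite dimension,
\begin{equation}\label{e:est}
\dot z(t)=g_{\sigma(t)}(t,z(t),v(t),y(t)),
\end{equation}
where each \(g_p\) is measurable in \(t\) and, on compact sets, bounded and Lipschitz in \((z,v,y)\). This covers the estimators of \cite{K23}. Dependence on \(t\) and \(\sigma\) is allowed only to strengthen the negative results; our construction uses neither.

\begin{definition}[cf.\ \cite{ML,K23}]\label{d:est}
The system \eqref{e:est}, together with \(\overline\chi\in\Kinf\), is a \emph{state-norm estimator on \(\Cl\)} if it is ISS with respect to the free inputs \((v,y)\), uniformly in \(\sigma\in\Cl\), and there is \(\overline\beta\in\KL\) such that, for every trajectory and every \(z(0)\),
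\begin{equation}\label{e:bound}
\norm{x(t)}\le\overline\beta(\norm{x(0)}+\norm{z(0)},t)+\overline\chi(\norm{z(t)}).
\end{equation}
It \emph{has gains} \((\chi_1,\chi_2)\in\Kinf^2\) if, for \(z(0)=0\), all \(\sigma\in\Cl\) and all bounded measurable \(v,y\),
\begin{equation}\label{e:estgain}
\overline\chi(\norm{z(t)})\le\chi_1(\norm{v}_{[0,t]})\vee\chi_2(\norm{y}_{[0,t]}).
\end{equation}
\end{definition}

The gains measure how conservative the estimate \(\overline\chi(\norm z)\) is. Every estimator has some gains, by ISS, and these are IOSS gains, by \eqref{e:bound}.

\begin{prob}\label{p:1}
Characterize IOSS on \(\Cl\), and find the smallest gains.
\end{prob}

\begin{prob}\label{p:2}
Decide when an estimator on \(\Cl\) exists, and which gains it can have.
\end{prob}

\section{Preliminaries}\label{s:prelim}

Identify \(\sigma\) with \(t\mapsto e_{\sigma(t)}\). The measurable maps \(\theta\) from \([0,\infty[\) to the probability simplex of \(\R^N\) form a compact metrizable space in the weak\(^*\) topology of \(L^\infty\). Convergence \(\theta^n\wto\theta\) in this space is equivalent to locally uniform convergence of the primitives. The \emph{hull} \(\Hu\) of \(\Cl\) is its closure, which is compact and shift-invariant. We write \(\supp\theta_p\) for the support of the measure \(\theta_p(t)\,dt\), and put
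\[
F_p(\xi,a)=\co\{f_p(\xi,u):\norm u\le a\}.
\]

\begin{definition}\label{d:motion}
Let \(a,b\ge0\). An absolutely continuous \(x:[0,T]\to\R^d\) is an \emph{\((a,b)\)-motion} if there is \(\theta\in\Hu\) such that, for almost all \(t\),
\begin{equation}\label{e:motion}
\dot x(t)\in\sum_{p\in\P}\theta_p(t)F_p(x(t),a),\qquad \norm{h_p(x(t))}\le b\ \text{ whenever }\theta_p(t)>0 .
\end{equation}
A map on another interval is an \((a,b)\)-motion if its restrictions to compact subintervals are translates of such motions. A motion is \emph{settled} if it is defined and bounded on \(]-\infty,0]\), or if it is defined on some \([-T,0]\), \(T\ge0\), and \(x(-T)=0\). We set
\[
G(a,b)=\sup\{\norm{x(0)}: x\text{ is a settled }(a,b)\text{-motion}\}\in[0,\infty].
\]
\end{definition}

The function \(G\) is nondecreasing in both arguments. A trajectory on \([0,t]\) with \(\norm v_{[0,t]}\le a\) and \(\norm y_{[0,t]}\le b\) is an \((a,b)\)-motion. The hull of \(\Cl_\Rr\) consists of ordinary signals that obey the same restrictions, except that the first dwell time may be shorter; to see this, pass to a subsequence along which the switching instants and destinations converge. For this class, and \(f_p\) affine in \(v\), motions are therefore ordinary solutions.

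\begin{definition}\label{d:reg}
A class \(\Cl\) is \emph{regular} if for every \(\theta\in\Hu\) there are \(\sigma_n\in\Cl\) with \(\sigma_n\wto\theta\) and the following property: for every \(p\) and every compact \(K\subset\,]0,\infty[\,\setminus\supp\theta_p\), the signal \(\sigma_n\) omits the value \(p\) on \(K\) for all large \(n\).
\end{definition}

Informally, a regular class does not force vanishingly short visits to a subsystem that is absent in the limit.

\begin{proposition}\label{p:reg}
The following classes are regular:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item every class with a positive minimum dwell time, including \(\Cl_\Rr\) and \(\Cl'_\Rr\);
\item every class with \(\Hu=\Cl\), including the class of signals that have, on each \(]s,t]\), at most \(N_0+(t-s)/\tau_a\) switches and at most \(T_0+\varrho(t-s)\) time in \(\P_U\);
\item the class \(\Sw\).
\end{enumerate}
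\end{proposition}

All proofs are collected in Section \ref{s:proofs}.

\section{Main results}\label{s:main}

\subsection{Input/output-to-state stability}

Consider the following conditions.
\begin{enumerate}[label=(M\arabic*),leftmargin=*]
\item\label{M1} For all \(a,b\), every \((a,b)\)-motion on an interval \([0,T[\), \(T\le\infty\), is bounded.
\item\label{M2} \(G(a,b)<\infty\) for all \(a,b\).
\item\label{M3} The only bounded \((0,0)\)-motion on \(]-\infty,0]\) is \(x\equiv0\).
\end{enumerate}
The bound in \ref{M1} may depend on the motion. A \((0,0)\)-motion that starts at the origin stays there, by Gronwall's inequality, so \ref{M3} says that \(G(0,0)=0\). Our answer to Problem \ref{p:1} is as follows.

\begin{theorem}\label{t:ioss}
Let \(\Cl\) be regular. Then \eqref{e:sys} is IOSS on \(\Cl\) if and only if \ref{M1}--\ref{M3} hold. In that case all IOSS gains satisfy
\begin{equation}\label{e:major}
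G(a,b)\le\chi_1(a)\vee\chi_2(b)\qquad\text{for all }a,b\ge0 .
\end{equation}
Conversely, for every \(M>0\), every pair in \(\Kinf^2\) that satisfies \eqref{e:major} then agrees on \([0,M]\) with a pair of IOSS gains. Moreover, \(G(a,b)\) is the infimum of \(\chi_1(a)\vee\chi_2(b)\) over all IOSS gains.
\end{theorem}

\begin{remark}
The restriction to \([0,M]\) is needed. The system \(\dot x_1=-x_1\), \(\dot x_2=-x_2+x_1v\), \(y=0\) satisfies \ref{M1} and has \(G\equiv0\). Yet \(x(0)=(1,0)\) and \(v\equiv a\) give \(x_2(1)=a/e\), so \(\chi_1\) must grow at least linearly.
\end{remark}

Lyapunov-like functions are one way to check \ref{M1} and \ref{M2}. For this purpose their inequalities may fail on a bounded set.

\begin{corollary}\label{c:lyap}
Let \(\Cl\) have a positive minimum dwell time. Suppose that there are \(C^1\) functions \(V_p\), functions \(\underline\alpha,\overline\alpha,\gamma\in\Kinf\), and constants \(\lambda_p\in\R\), \(\mu_{pq}>0\), \(c_0\ge0\) such that, for all \(\xi,u,p\) and all switches \((p,q)\) that occur in \(\Cl\),
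\begin{gather*}
\underline\alpha(\norm\xi)\le V_p(\xi)\le\overline\alpha(\norm\xi),\qquad V_q(\xi)\le\mu_{pq}V_p(\xi)+c_0,\\
\langle\nabla V_p(\xi),f_p(\xi,u)\rangle\le\lambda_pV_p(\xi)+\gamma(\norm u)+\gamma(\norm{h_p(\xi)})+c_0 .
\end{gather*}
Suppose also that for some \(c_1,c_2>0\), all \(\sigma\in\Cl\) and all \(s\le t\),
\begin{equation}\label{e:Xi}
\Xi(s,t):=\int_s^t\lambda_{\sigma(\tau)}\,d\tau+\sum_{\text{switches }\tau\in\,]s,t]}\ln\mu_{\sigma(\tau^-)\sigma(\tau)}\le c_1-c_2(t-s).
\end{equation}
Then \eqref{e:sys} is IOSS on \(\Cl\) if and only if \ref{M3} holds, and \ref{M3} does hold if \(c_0=0\).

For \(\Cl=\Cl'_\Rr\), with \(\lambda_p=-\lambda_s<0\) on \(\P_S\), \(\lambda_p=\lambda_u>0\) on \(\P_U\) and \(\mu_{pq}=\mu\ge1\), condition \eqref{e:Xi} follows from
\begin{equation}\label{e:dwell}
\lambda_s\check\delta>\lambda_u\hat\Delta+2\ln\mu .
\end{equation}
\end{corollary}

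\begin{remark}
Theorem 1 of \cite{K23} assumes \(c_0=0\) and
\[
(2\delta/\Delta-1)\,\lambda_s\check\delta>\lambda_u\hat\Delta+2\ln\mu ,
\]
which implies \eqref{e:dwell}. For \(c_0=0\) the corollary is the usual multiple Lyapunov function argument, and \eqref{e:dwell} is contractivity of a two-cycle in the sense of \cite{K24}. What Theorem \ref{t:ioss} adds here is the case \(c_0>0\), where exponential rates and linear comparability are not required near the origin. Section \ref{s:example} treats a family with no IOSS subsystem.
\end{remark}

\subsection{State-norm estimation}

Our estimators are scalar filters
\begin{equation}\label{e:filter}
\dot z=\lambda\bigl(-z+\gamma_1(\norm v)+\gamma_2(\norm y)\bigr),
\end{equation}
with \(\lambda>0\) and locally Lipschitz \(\gamma_1,\gamma_2\in\Kinf\). This is the form used in \cite{KSW} for time-invariant systems. The next two theorems answer Problem \ref{p:2}.

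\begin{theorem}\label{t:est}
Let \(\Cl\) be any class and let \(\lambda>0\).
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item An estimator on \(\Cl\) exists if and only if \ref{M1}--\ref{M3} hold. In that case \(G(a,b)\) is the infimum of \(\chi_1(a)\vee\chi_2(b)\) over the gains of all estimators, and also over the gains of the estimators of the form \eqref{e:filter}.
\item If \(\Cl\) is regular, then for all IOSS gains \((\chi_1,\chi_2)\) and every \(c>1\) there is an estimator \eqref{e:filter} with gains \((c\chi_1,c\chi_2)\). In addition, for some \(\alpha\in\mathcal K\) every trajectory satisfies
\begin{equation}\label{e:integral}
\overline\chi^{-1}(\norm{x(t)})\le e^{-\lambda t}\alpha(\norm{x(0)})+\lambda\int_0^te^{-\lambda(t-s)}\bigl(\gamma_1(\norm{v(s)})+\gamma_2(\norm{y(s)})\bigr)\,ds .
\end{equation}
\end{enumerate}
In particular, on a regular class an estimator exists if and only if \eqref{e:sys} is IOSS.
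\end{theorem}

\begin{remark}
By (a), extra dimensions, a clock and knowledge of \(\sigma\) do not improve the attainable gains. By (b) and Proposition \ref{p:reg}, every sufficient condition for uniform IOSS under a minimum dwell time yields an estimator, with no further hypothesis. This removes the additional inequalities of \cite[Theorem 2]{K23}. It also applies to the signals of \cite{K22}, which are invariant under shifts by switching instants, and so answers the existence question raised at the end of \cite{K23}.
\end{remark}

\begin{theorem}\label{t:sharp}
For a class \(\Cl\), the following are equivalent:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \(\Cl\) is regular;
\item for every family indexed by \(\P\), in any dimensions, all IOSS gains \((\chi_1,\chi_2)\) on \(\Cl\) and every \(c>1\), there is an estimator on \(\Cl\) with gains \((c\chi_1,c\chi_2)\).
\end{enumerate}
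With \(c=1\), statement (ii) is false for every class.
\end{theorem}

\section{An example}\label{s:example}

Let \(\P=\{1,2\}\), \(x,v\in\R^2\), and
\[
f_1(x,v)=f_2(x,v)=x+v,\qquad h_1(x)=x_1,\qquad h_2(x)=x_2 .
\]
Neither subsystem is IOSS, so the criteria of \cite{K23,K24} do not apply. Allow both switches and take \(\Cl=\Cl_\Rr\), with arbitrary \(0<\delta\le\Delta\).

Consider an \((a,b)\)-motion at a time \(t\) after its first switch. The coordinate observed just before \(t\) has modulus at most \(b\). The other coordinate had modulus at most \(b\) at the last switch before \(t\), at most \(\Delta\) earlier. Hence
\begin{equation}\label{e:ex}
\norm{x(t)}\le\Bigl(b^2+\bigl((a+b)e^{\Delta}-a\bigr)^2\Bigr)^{1/2}.
\end{equation}
For a motion that starts at the origin, \eqref{e:ex} also holds before the first switch. Thus \ref{M1}--\ref{M3} hold, and the system is IOSS for all \(\delta\) and \(\Delta\).

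In fact \(G(a,b)\) equals the right-hand side of \eqref{e:ex}. Take all dwell times equal to \(\Delta\), with \(\sigma=1\) on \([-\Delta,0[\). Let \(v=(0,a)\) on this interval and \(v=0\) before it. The solution with \(x_1(t)=be^t\) for \(t\le0\) and \(x_2(t)=be^{t+\Delta}\) for \(t\le-\Delta\) is settled and attains the bound at \(t=0\). By Theorem \ref{t:est}, filters \eqref{e:filter} approach this value, which does not depend on \(\delta\).

Now drop the minimum dwell time and require only that all dwell times be at most \(\Delta\). The argument for \eqref{e:ex} still applies to trajectories, and gives
\[
\norm{x(t)}\le e^{2\Delta-t}\norm{x(0)}+3e^\Delta\bigl(\norm v_{[0,t]}\vee\norm y_{[0,t]}\bigr).
\]
So the system remains IOSS. The hull, however, now contains the constant signal \(1\), and \(x(t)=(0,e^t)\) violates \ref{M3}. By Theorem \ref{t:est}(a), no estimator \eqref{e:est} exists, even with knowledge of \(\sigma\).

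\section{Concluding remarks}\label{s:concl}

On regular classes, and in particular under the restrictions of \cite{K23}, uniform IOSS and state-norm estimation are equivalent and have the same infimal gains. Our results characterize; they are not algorithms. Conditions \ref{M1}--\ref{M3} have to be verified for the family at hand, and one sequence of constants in the design of the filter comes from a compactness argument. Computing \(G\) for structured families is a natural next problem. Another is to study estimators with state resets, which our negative results do not cover.

\section{Proofs of the results}\label{s:proofs}

\begin{proof}[Proof of Proposition \ref{p:reg}]
(i) Take any \(\sigma_n\wto\theta\) in \(\Cl\), and \(p,K\) as in Definition \ref{d:reg}. Choose \(0<\eps<\delta\) so that the closed \(\eps\)-neighbourhood \(K_\eps\) of \(K\) lies in \(]0,\infty[\,\setminus\supp\theta_p\). If \(\sigma_n(t)=p\) for some \(t\in K\), the dwell interval containing \(t\) contains \([0,t]\) or has length at least \(\delta\). Then \(\sigma_n\) spends time at least \(\eps\) on \(p\) within \(K_\eps\). But this time tends to \(\int_{K_\eps}\theta_p=0\).

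(ii) If \(\Hu=\Cl\), take \(\sigma_n=\theta\) and use right-continuity. In the class mentioned, the number of switches on each bounded interval is uniformly bounded. So every sequence has a subsequence \(\sigma_n\) converging almost everywhere to some \(\sigma\in\Sw\). The bound on the time in \(\P_U\) passes to the limit. For each \(\eps>0\) and all large \(n\), the signal \(\sigma\) has no more switches on \(]s,t]\) than \(\sigma_n\) has on \(]s,t+\eps]\). Hence \(\sigma\in\Cl\).

(iii) On each interval \(I=[j/n,(j+1)/n[\), let \(\sigma_n\) take the values \(p\) successively for the durations \(\int_I\theta_p\), omitting those of duration zero.
\end{proof}

We need a compactness lemma and an approximation lemma. Both are variants of classical facts on relaxed controls.

\begin{lemma}\label{l:comp}
Let \(a_n\to a\) and \(b_n\to b\), and let \(x_n:[0,t_n]\to\R^d\) be absolutely continuous and uniformly bounded.
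\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose that \(t_n\to T<\infty\), and that \(x_n\) satisfies \eqref{e:motion} with \(a_n,b_n\) and some \(\theta^n\in\Hu\) almost everywhere outside a measurable set \(B_n\), where \(\int_{B_n}(1+\norm{\dot x_n})\to0\). Extend \(x_n\) as a constant after \(t_n\). Then a subsequence converges uniformly to a continuous function whose restriction to \([0,T]\) is an \((a,b)\)-motion.
\item If the \(x_n\) are \((a_n,b_n)\)-motions and \(\norm{x_n(0)}e^{-t_n}\to0\), then \(\limsup\norm{x_n(t_n)}\le G(a,b)\).
\item If \ref{M2} holds, then \(G(a+\eps,b+\eps)\to G(a,b)\) as \(\eps\downarrow0\).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The functions \(x_n(0)+\int_{[0,t]\setminus B_n}\dot x_n\) are equi-Lipschitz and differ from \(x_n\) by \(o(1)\) uniformly. So along a subsequence \(x_n\to x\) uniformly, with \(x\) Lipschitz, and \(\theta^n\wto\theta\in\Hu\). The support function \(H_p(\xi,a,\zeta)=\max_{\norm u\le a}\langle\zeta,f_p(\xi,u)\rangle\) of \(F_p(\xi,a)\) is continuous. For \(0\le s<t<T\) and \(\zeta\in\R^d\),
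\begin{gather*}
\langle\zeta,x_n(t)-x_n(s)\rangle\le\int_s^t\sum_p\theta^n_pH_p(x_n,a_n,\zeta)+o(1),\\
\int_s^t\theta_p^n\bigl(\norm{h_p(x_n)}-b_n\bigr)_+=o(1).
\end{gather*}
The factors multiplying \(\theta^n_p\) converge uniformly, so both relations pass to the limit. Differentiating the first, for \(\zeta\) in a countable dense set, gives the inclusion in \eqref{e:motion}. The second gives the output constraint.

(b) Pass to a subsequence that realizes the upper limit and has \(t_n\to T\le\infty\). If \(T<\infty\), then \(x_n(0)\to0\), and (a) gives a motion that starts at the origin. If \(T=\infty\), apply (a) to \(x_n(t_n+\cdot)\) on \([-j,0]\), \(j=1,2,\dots\), and take a diagonal subsequence. This gives a bounded motion on \(]-\infty,0]\). In both cases a subsequence of \(x_n(t_n)\) tends to the end point of a settled \((a,b)\)-motion.

(c) Every point of a settled motion is the end point of a settled motion with the same parameters. So all settled \((a+\frac1n,b+\frac1n)\)-motions are bounded by \(G(a+1,b+1)\). Choose them within \(1/n\) of the supremum, restrict those on \(]-\infty,0]\) to \([-n,0]\), and apply (b). Monotonicity of \(G\) gives the opposite inequality.
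\end{proof}

\begin{lemma}\label{l:approx}
Let \(x\) satisfy \eqref{e:motion} on \([0,T]\), and let \(\sigma_n\in\Cl\), \(\sigma_n\wto\theta\). There are inputs \(v_n\) bounded by \(a\) such that the trajectories \(x_n\) from \(x(0)\) under \((\sigma_n,v_n)\) exist on \([0,T]\) for large \(n\) and converge uniformly to \(x\). Their outputs satisfy \(\int_0^T(\norm{y_n}-b)_+\to0\).
\end{lemma}

\begin{proof}
We use two standard facts about bounded measurable compact-valued maps \(Q\) in finite dimensions \cite[Chapter 8]{AF}. By Filippov's lemma, if \(k\) is a Carath\'eodory map, every measurable selection of \(k(t,Q(t))\) is the image of a measurable selection of \(Q\). By Aumann's theorem, the selections of \(Q\) and of \(\co Q\) have the same set of integrals over an interval.

The first fact gives measurable \(w_p(t)\in F_p(x(t),a)\) with \(\dot x=\sum_p\theta_pw_p\). The two together give \(v_n\), bounded by \(a\), such that \(f_{\sigma_n}(x,v_n)-w_{\sigma_n}\) has integral zero on each of \(n\) equal subintervals of \([0,T]\). The primitive of this difference tends to zero uniformly. So does the primitive of \(w_{\sigma_n}-\dot x\), by weak\(^*\) convergence and equicontinuity. Hence
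\[
\eps_n:=\max_{t\le T}\Bigl\lVert\int_0^t\bigl(f_{\sigma_n}(x,v_n)-\dot x\bigr)\Bigr\rVert\to0 .
\]
As long as \(\norm{x_n-x}\le1\), Gronwall's inequality gives \(\norm{x_n-x}\le\eps_ne^{LT}\), with a Lipschitz constant \(L\) independent of \(n\). This proves existence and convergence. Finally, \(\int_0^T(\norm{y_n}-b)_+\) tends to \(\sum_p\int_0^T\theta_p(\norm{h_p(x)}-b)_+=0\).
\end{proof}

Call \((\chi_1,\chi_2)\in\Kinf^2\) \emph{hull gains} if, for some \(\beta\in\KL\), all \(a,b\) and every \((a,b)\)-motion on \([0,t]\),
\begin{equation}\label{e:hull}
\norm{x(t)}\le\beta(\norm{x(0)},t)+\bigl(\chi_1(a)\vee\chi_2(b)\bigr).
\end{equation}
Hull gains are IOSS gains. Regularity gives the converse.

\begin{lemma}\label{l:transfer}
Let \(\Cl\) be regular and \(C\ge0\). If all trajectories satisfy \eqref{e:ioss} with \(C\) added on the right, then all motions satisfy \eqref{e:hull} with \(C\) added on the right.
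\end{lemma}

\begin{proof}
Let \(x\) satisfy \eqref{e:motion} on \([0,T]\), \(T>0\). Take \(\sigma_n\) from Definition \ref{d:reg} and \(x_n,y_n\) from Lemma \ref{l:approx}. Fix \(0<s<t<T\). We claim that \(\limsup\norm{y_n}_{[s,t]}\le b\).

Otherwise, along a subsequence, there are \(p\) and \(t_n\to t_*\in[s,t]\) with \(\sigma_n(t_n)=p\) and \(\norm{h_p(x(t_*))}>b\). By continuity and \eqref{e:motion}, \(\theta_p\) vanishes almost everywhere near \(t_*\). This contradicts the choice of \(\sigma_n\).

Now apply the assumed estimate to \(x_n\) on \([s,t]\), which shift-invariance allows. Let \(n\to\infty\), and then \(s\downarrow0\) and \(t\uparrow T\).
\end{proof}

\begin{lemma}\label{l:hull}
For any class, hull gains exist if and only if \ref{M1}--\ref{M3} hold. In that case all assertions of Theorem \ref{t:ioss} about IOSS gains hold for hull gains.
\end{lemma}

\begin{proof}
Inequality \eqref{e:hull} implies \ref{M1}. Applied to settled motions it gives \eqref{e:major}, and hence \ref{M2} and \ref{M3}. For the rest of the proof assume \ref{M1}--\ref{M3}.

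\emph{Step 1: uniform boundedness.} Let \(U(r,a,b)\) be the supremum of \(\norm{x(t)}\) over all \(t\) and all \((a,b)\)-motions on \([0,t]\) with \(\norm{x(0)}\le r\). Suppose that it is infinite, and take such motions \(x_n\) whose norms reach at least \(n\). For integers \(j>r\vee G(a,b)\) and \(n\ge j\), let \(t_{n,j}\) be the first time at which \(\norm{x_n}=j\).

For fixed \(j\) these times are bounded, since otherwise Lemma \ref{l:comp}(b) would give \(j\le G(a,b)\). By Lemma \ref{l:comp}(a) and a diagonal argument we may assume that, for every \(j\), \(t_{n,j}\to T_j\) and the restrictions of \(x_n\) to \([0,t_{n,j}]\) converge to a motion \(x^j\) on \([0,T_j]\) with \(\norm{x^j(T_j)}=j\). Each \(x^{j+1}\) extends \(x^j\), so \(T_j<T_{j+1}\). Together they form an unbounded motion on \([0,\sup_jT_j[\), contrary to \ref{M1}. Thus \(U\) is finite.

\emph{Step 2: from \eqref{e:major} to hull gains.} Let \((\chi_1,\chi_2)\) satisfy \eqref{e:major} and put \(M'=\chi_1(M)\vee\chi_2(M)\). Call a \((\chi_1^{-1}(s),\chi_2^{-1}(s))\)-motion an \(s\)-motion. Settled \(s\)-motions have norm at most \(s\). The function \(U(s)=U(s,\chi_1^{-1}(s),\chi_2^{-1}(s))\) is finite and nondecreasing. Choose \(\psi\in\Kinf\) such that \(\psi(s)\ge s\) for all \(s\), with equality on \([0,M']\), and \(\psi\ge U\) on \([M'+1,\infty[\). Define
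\[
\Phi(r,t)=\sup\bigl\{(\norm{x(t)}-\psi(s))_+:\ s\ge0,\ x\text{ an \(s\)-motion on }[0,t],\ \norm{x(0)}\le r\bigr\}.
\]
If \(r\le R\) and \(R\ge M'+1\), only values \(s\le R\) contribute, and the corresponding motions are bounded by \(U(R)\). Passing to convergent subsequences of the values \(s\), Lemma \ref{l:comp}(b) shows that \(\Phi(r_n,t_n)\to0\) whenever \(r_n\) is bounded and \(r_ne^{-t_n}\to0\).

So for \(r\) in bounded sets \(\Phi\) is bounded and tends to zero uniformly as \(t\to\infty\). Also \(\Phi(0,\cdot)=0\), and \(\Phi\to0\) uniformly in \(t\) as \(r\to0\). Any such function has a majorant \(\beta\in\KL\); see \cite[Lemma 2.12]{KSW}. An \((a,b)\)-motion is an \(s\)-motion for \(s=\chi_1(a)\vee\chi_2(b)\). Hence \((\psi\circ\chi_1,\psi\circ\chi_2)\) are hull gains, and they agree with \((\chi_1,\chi_2)\) on \([0,M]\).

\emph{Step 3: existence and the infimum.} Fix \(a,b\ge0\) and \(\eps>0\). By Lemma \ref{l:comp}(c) there are \(a'>a\) and \(b'>b\) with \(G(a',b')<G(a,b)+\eps\). The function \(s\mapsto G(sa',sb')\) is finite and nondecreasing. It tends to zero with \(s\), by \ref{M3} and Lemma \ref{l:comp}(c). For \(\nu>0\) it therefore has the \(\Kinf\) majorant
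\[
\chi(s)=\nu s+\frac1\nu\int_1^{1+\nu}G(\tau sa',\tau sb')\,d\tau .
\]
The pair \(\chi_1(r)=\chi(r/a')\), \(\chi_2(r)=\chi(r/b')\) satisfies \eqref{e:major}. For small \(\nu\) we have \(\chi_1(a)\vee\chi_2(b)\le\nu+G(a',b')<G(a,b)+\eps\). Apply Step 2 with \(M>a\vee b\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ioss}]
By Lemma \ref{l:transfer} with \(C=0\), IOSS gains and hull gains coincide. Now apply Lemma \ref{l:hull}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:lyap}]
Integration between switches gives
\begin{align*}
V_{\sigma(t)}(x(t))\le{}&e^{\Xi(0,t)}V_{\sigma(0)}(x(0))+\int_0^te^{\Xi(s,t)}\bigl(\gamma(\norm{v(s)})+\gamma(\norm{y(s)})+c_0\bigr)ds\\
&+c_0\sum_{\text{switches }\tau\in\,]0,t]}e^{\Xi(\tau,t)}.
\end{align*}
By \eqref{e:Xi} and the minimum dwell time \(\delta\),
\[
e^{-c_1}\underline\alpha(\norm{x(t)})\le e^{-c_2t}\overline\alpha(\norm{x(0)})+\frac{\gamma(\norm v_{[0,t]})+\gamma(\norm y_{[0,t]})+c_0}{c_2}+\frac{c_0}{1-e^{-c_2\delta}} .
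\]
This yields \eqref{e:ioss} with an added constant, which vanishes if \(c_0=0\). By Proposition \ref{p:reg} and Lemma \ref{l:transfer}, the same estimate holds for motions. It implies \ref{M1} and \ref{M2}, and also \ref{M3} if \(c_0=0\). Theorem \ref{t:ioss} gives the first assertion.

For the second, put \(B=\lambda_u\hat\Delta+\ln\mu\) and \(\nu=\lambda_s\check\delta-\lambda_u\hat\Delta-2\ln\mu>0\). Let \(n_S\) and \(n_U\) count the dwell intervals on \(\P_S\) and on \(\P_U\) that lie between two switches in \(]s,t]\). Then \(n_U\le n_S+1\) and \(t-s\le(2n_S+3)\Delta\). Together with the switch that ends it, such an interval contributes to \(\Xi(s,t)\) at most \(-B-\nu\) in the first case and at most \(B\) in the second. What remains is at most two partial intervals and one switch, which contribute at most \(2B\). So \(\Xi(s,t)\le3B-\nu n_S\), and \eqref{e:Xi} holds with \(c_1=3B+3\nu/2\) and \(c_2=\nu/(2\Delta)\).
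\end{proof}

The next two lemmas hold for any class. They show that estimator gains and hull gains coincide, up to a factor arbitrarily close to one.

\begin{lemma}\label{l:nec}
The gains of an estimator are hull gains.
\end{lemma}

\begin{proof}
Let \(x\) satisfy \eqref{e:motion} on \([0,T]\). Take any \(\sigma_n\wto\theta\) in \(\Cl\), and \(x_n,v_n,y_n\) from Lemma \ref{l:approx}. Let \(\tilde y_n\) be the projection of \(y_n\) onto the closed ball of radius \(b\). Let \(z_n\) and \(\tilde z_n\) solve \eqref{e:est} from the origin under \((\sigma_n,v_n,y_n)\) and \((\sigma_n,v_n,\tilde y_n)\). The \(y_n\) are uniformly bounded, so by \eqref{e:estgain} the same is true of \(z_n\) and \(\tilde z_n\). Gronwall's inequality gives, with \(L\) independent of \(n\),
\[
\norm{z_n(T)-\tilde z_n(T)}\le Le^{LT}\int_0^T(\norm{y_n}-b)_+\to0 .
\]
Moreover, \(\norm{x_n(T)}\le\overline\beta(\norm{x(0)},T)+\overline\chi(\norm{z_n(T)})\) and \(\overline\chi(\norm{\tilde z_n(T)})\le\chi_1(a)\vee\chi_2(b)\). In the limit we obtain \eqref{e:hull}.
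\end{proof}

\begin{lemma}\label{l:filter}
Let \((\chi_1,\chi_2)\) be hull gains, \(c>1\) and \(\lambda>0\). There is an estimator \eqref{e:filter} with gains \((c\chi_1,c\chi_2)\) for which \eqref{e:integral} holds.
\end{lemma}

\begin{proof}
We make \(\gamma_1,\gamma_2\) so steep that the filter acts almost as a running maximum. Let \(\beta\) be as in \eqref{e:hull} and \(\kappa=c^{1/6}\). For \(k\in\mathbb Z\) put
\[
r_k=\kappa^k,\qquad a_k=\chi_1^{-1}(r_k),\qquad b_k=\chi_2^{-1}(r_k),\qquad\eps_k=\tfrac12(r_k-r_{k-1}),
\]
and choose \(T_k>0\) with \(\beta(r_{k+1},T_k)<\eps_k\). Along a trajectory write \(\ell(t)=\chi_1(\norm{v(t)})\vee\chi_2(\norm{y(t)})\).

\emph{Step 1: short excursions of \(\ell\) are harmless.} There is \(\eta_k>0\) such that every trajectory on \([0,t]\) with
\[
t\le T_k,\qquad\norm x_{[0,t]}\le r_{k+1},\qquad\int_{\{\ell>r_{k-1}\}}(1+\norm{\dot x})\le\eta_k
\]
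satisfies
\begin{equation}\label{e:window}
\norm{x(t)}\le\beta(\norm{x(0)},t)+r_{k-1}+\eps_k .
\end{equation}
Otherwise there are counterexamples for which the integral tends to zero. Lemma \ref{l:comp}(a) then produces an \((a_{k-1},b_{k-1})\)-motion that violates \eqref{e:hull}.

\emph{Step 2: the filter.} Put
\begin{gather*}
D_k=1+\max\{\norm{f_p(\xi,u)}:p\in\P,\ \norm\xi\le r_{k+1},\ \norm u\le a_k\},\\
A_k=e^{\lambda T_k}D_k\Bigl(2+\frac1{\lambda\eta_k}\Bigr).
\end{gather*}
Choose positive numbers \(\phi_k\) such that
\begin{equation}\label{e:steep}
\phi_{k-1}\ge A_k\phi_{k-2}\quad(k\in\mathbb Z),\qquad\phi_k\le\min\{a_k-a_{k-1},\,b_k-b_{k-1}\}\quad(k\le0).
\end{equation}
To do so, fix \(\phi_0\), then take \(\phi_1,\phi_2,\dots\) large enough and \(\phi_{-1},\phi_{-2},\dots\) small enough. Note that \(\phi_{k+1}\ge2\phi_k\). Define \(\phi,\gamma_1,\gamma_2\in\Kinf\) by affine interpolation of
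\[
\phi(r_k)=\gamma_1(a_k)=\gamma_2(b_k)=\phi_k .
\]
By \eqref{e:steep}, \(\gamma_1\) and \(\gamma_2\) have slopes at most one near zero, so they are locally Lipschitz. The filter \eqref{e:filter} is clearly ISS.

\emph{Step 3: the main estimate.} Let \(\alpha(r)=\phi\bigl(2\beta(r,0)/(\kappa-1)\bigr)\). Fix a trajectory and let \(W(t)\) be the right-hand side of \eqref{e:integral}. Then \(W(t)\ge e^{-\lambda(t-s)}W(s)\) for \(s\le t\). We claim that, for all \(k\) and \(t\),
\begin{equation}\label{e:claim}
\norm{x(t)}\ge r_k\quad\Longrightarrow\quad W(t)\ge\phi_{k-2}.
\end{equation}
The trajectory is bounded, so \eqref{e:claim} is vacuous for large \(k\). We use downward induction. Assume \eqref{e:claim} for \(k+1\), let \(\norm{x(t)}\ge r_k\), and put
\[
s=(t-T_k)_+,\qquad B=\{\tau\in[s,t]:\ell(\tau)>r_{k-1}\}.
\]

Case I: \(\norm{x(\tau)}\ge r_{k+1}\) for some \(\tau\in[s,t]\). Then
\[
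W(t)\ge e^{-\lambda T_k}W(\tau)\ge e^{-\lambda T_k}\phi_{k-1}\ge\phi_{k-2}.
\]

Case II: \(\norm x<r_{k+1}\) on \([s,t]\), and \(\int_B(1+\norm{\dot x})>\eta_k\). At almost every time in \(B\) we have \(r_{j-1}<\ell\le r_j\) for some \(j\ge k\). At such a time \(1+\norm{\dot x}\le D_j\), and so
\[
\gamma_1(\norm v)+\gamma_2(\norm y)\ge\phi_{j-1}\ge\Bigl(\prod_{i=k}^jA_i\Bigr)\phi_{k-2}\ge\frac{e^{\lambda T_k}}{\lambda\eta_k}\,(1+\norm{\dot x})\,\phi_{k-2}.
\]
Integration over \(B\) gives \(W(t)\ge\phi_{k-2}\).

Case III: \(\norm x<r_{k+1}\) on \([s,t]\), and \(\int_B(1+\norm{\dot x})\le\eta_k\). By shift-invariance \eqref{e:window} applies on \([s,t]\) and gives \(\beta(\norm{x(s)},t-s)\ge\eps_k\). The choice of \(T_k\) forces \(t-s<T_k\), so \(s=0\). Then \(\beta(\norm{x(0)},0)\ge\eps_k=(\kappa-1)r_{k-1}/2\), that is, \(\alpha(\norm{x(0)})\ge\phi_{k-1}\). Hence \(W(t)\ge e^{-\lambda T_k}\phi_{k-1}\ge\phi_{k-2}\). This proves \eqref{e:claim}.

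\emph{Step 4: conclusion.} Put \(\overline\chi=\kappa^4\phi^{-1}\). If \(r_k\le\norm{x(t)}<r_{k+1}\), then \(\overline\chi^{-1}(\norm{x(t)})\le\phi_{k-3}\le\frac12\phi_{k-2}\). So \(\overline\chi^{-1}(\norm{x(t)})\le\frac12W(t)\) for all \(t\), which implies \eqref{e:integral}. For any solution \(z\) of \eqref{e:filter},
\[
W(t)\le e^{-\lambda t}\bigl(\alpha(\norm{x(0)})+|z(0)|\bigr)+|z(t)| ,
\]
and \(\frac12W(t)\) is at most the larger of these two terms. Thus \eqref{e:bound} holds with \(\overline\beta(r,t)=\overline\chi\bigl(e^{-\lambda t}(\alpha(r)+r)\bigr)\).

Finally, let \(z(0)=0\), let \(v,y\) be arbitrary, and put \(r=\chi_1(\norm v_{[0,t]})\vee\chi_2(\norm y_{[0,t]})\). If \(r=0\), then \(z(t)=0\). If \(r_{j-1}<r\le r_j\), then \(|z(t)|\le2\phi_j\le\phi_{j+1}\), and so \(\overline\chi(|z(t)|)\le\kappa^6r_{j-1}\le cr\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:est}]
Part (a) follows from Lemmas \ref{l:hull}, \ref{l:nec} and \ref{l:filter}, on letting \(c\downarrow1\). Part (b) follows from Lemmas \ref{l:transfer} and \ref{l:filter}. The last assertion follows from (a) and Theorem \ref{t:ioss}.
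\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
Theorem \ref{t:est}(b) shows that (i) implies (ii). Assume (ii), and fix \(\theta\in\Hu\) and \(T>0\). We build a family in which a large state can be reached with a small output only if the switching signal imitates \(\theta\) on \([0,T]\).

\emph{Step 1: the family.} Let \(x=(\xi,\omega)\in\R^N\times\R\) and \(v\in\R\). The curve
\[
\bar x(t)=\Bigl(\int_0^t\theta,\ \frac{t^2}2\Bigr),\qquad 0\le t\le T,
\]
has strictly increasing norm. Put \(\Lambda=\bar x([0,T])\), \(\rho=\norm{\bar x(T)}\) and \(Z_p=\{0\}\cup\bar x([0,T]\cap\supp\theta_p)\). Subsystem \(p\) is
\[
\dot\xi=\min\{v,1\}\,e_p,\qquad\dot\omega=\xi_1+\dots+\xi_N,\qquad y=\dist(x,Z_p).
\]
Then \(\bar x\) is a \((1,0)\)-motion from the origin, so \(G(1,0)\ge\rho\).

An \((a,b)\)-motion on a nondegenerate interval stays within distance \(b\) of \(\Lambda\), which gives \ref{M1} and \ref{M2}. If \(a=b=0\), it lies in \(\Lambda\) and has constant \(\xi\), so it is constant. Then \(\sum_p\xi_p=\dot\omega=0\), and so \(x=0\). This gives \ref{M3}. By Lemma \ref{l:hull}, \eqref{e:ioss} holds with some \(\beta,\chi_1,\chi_2\).

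\emph{Step 2: trajectories almost reach \(\rho\).} We claim that for each \(\eps\in\,]0,\rho[\) some trajectory satisfies
\begin{equation}\label{e:near}
\norm v_{[0,t]}\le2,\qquad\norm y_{[0,t]}\le\eps,\qquad\norm{x(0)}e^{-t}\le\eps,\qquad\norm{x(t)}>\rho-\eps .
\end{equation}
Suppose not. Choose \(\tilde\chi_1\in\Kinf\) with \(\tilde\chi_1\ge\min\{\chi_1,\rho-\eps\}\) everywhere, \(\tilde\chi_1\ge\chi_1\) on \([2,\infty[\), and \(\tilde\chi_1(1)<\rho\). Put
\[
\tilde\chi_2(r)=\chi_2(r)+\chi_1(2)\,r/\eps,\qquad\tilde\beta(r,t)=\beta(r,t)+\chi_1(2)\,re^{-t}/\eps .
\]
Then \eqref{e:ioss} holds with \(\tilde\beta,\tilde\chi_1,\tilde\chi_2\). This is clear if \(\norm v_{[0,t]}>2\). If the first inequality in \eqref{e:near} holds and the second or third fails, one of the added terms dominates \(\chi_1(\norm v_{[0,t]})\). If the first three hold, then \(\norm{x(t)}\le\rho-\eps\), so \(\chi_1\) can be replaced by \(\min\{\chi_1,\rho-\eps\}\) in \eqref{e:ioss}.

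By (ii) and Lemma \ref{l:nec}, \((c\tilde\chi_1,c\tilde\chi_2)\) are hull gains for every \(c>1\). Hence \(G(1,0)\le\tilde\chi_1(1)<\rho\), a contradiction.

\emph{Step 3: they follow \(\bar x\).} Take trajectories on \([0,t_n]\) that satisfy \eqref{e:near} with \(\eps=1/n\). For large \(n\) we have \(t_n>0\). By right-continuity their outputs are at most \(1/n\) at every time in \([0,t_n[\), so they stay within \(1/n\) of \(\Lambda\). Keep the last \(T_n=\min\{t_n,T\}\) units of time and shift them to \([0,T_n]\). Call the result \((x_n,v_n,\sigma_n)\).

By Lemma \ref{l:comp}(a), along a subsequence \(T_n\to T'\le T\) and \(x_n\) converges uniformly to a motion \(x\) in \(\Lambda\) with \(x(T')=\bar x(T)\). Write \(x(t)=\bar x(s(t))\), where \(s=\sum_p\xi_p\) is Lipschitz. From \(\omega=s^2/2\) and \(\dot\omega=s\) we get \(\dot s=1\) almost everywhere on \(\{s>0\}\). Since \(s(T')=T\), it follows that \(s(t)=t+T-T'\) on \([0,T']\). If \(T'<T\), then nothing was cut off for large \(n\), and \eqref{e:near} gives \(x_n(0)\to0\), whereas \(s(0)>0\). Thus \(T'=T\) and \(x=\bar x\).

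\emph{Step 4: their signals imitate \(\theta\).} Put \(u_n=\min\{v_n,1\}\). For \(t<T\), Step 3 gives \(\int_0^tu_ne_{\sigma_n}\to\int_0^t\theta\). Summing the coordinates, \(\int_0^t|1-u_n|=\int_0^t(1-u_n)\to0\). Hence \(\int_0^te_{\sigma_n}\to\int_0^t\theta\), uniformly on compact subsets of \([0,T[\).

If \(K\subset\,]0,T[\,\setminus\supp\theta_p\) is compact, then \(\bar x(K)\) has positive distance from \(Z_p\). The outputs are at most \(1/n\), so \(\sigma_n\) omits \(p\) on \(K\) for large \(n\).

Taking \(T=j+1\), we obtain \(\sigma^j\in\Cl\) whose primitive is within \(1/j\) of that of \(\theta\) on \([0,j]\), and which omits each \(p\) on \(\{t\in[1/j,j]:\dist(t,\supp\theta_p)\ge1/j\}\). The sequence \((\sigma^j)\) satisfies Definition \ref{d:reg}. This proves (i).

\emph{Step 5: the factor \(c=1\).} Let every subsystem be the scalar system \(\dot x=v\), \(y=x\). It has the IOSS gains \(\chi_1(r)=\chi_2(r)=r\) on every class. Suppose that an estimator has the same gains. Fix \(\sigma\in\Cl\), \(x(0)=0\), \(z(0)=0\) and \(v\equiv1\), so that \(y(t)=t\). For \(1\le b<b+\eps\le2\), let \(\tilde z\) be the response of the estimator when \(y\) is replaced by \(\min\{t,b\}\). By \eqref{e:bound} and \eqref{e:estgain},
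\[
\norm{z(b+\eps)}\ge\overline\chi^{-1}(b+\eps),\qquad\norm{\tilde z(b+\eps)}\le\overline\chi^{-1}(b),
\]
and both responses are bounded by \(\overline\chi^{-1}(2)\) on \([0,2]\). The two outputs differ by \(\eps^2/2\) in \(L^1([0,b+\eps])\). Gronwall's inequality therefore gives
\[
\overline\chi^{-1}(b+\eps)-\overline\chi^{-1}(b)\le C\eps^2,
\]
with \(C\) independent of \(b\) and \(\eps\). So \(\overline\chi^{-1}\) is constant on \([1,2]\), contrary to \(\overline\chi\in\Kinf\).
\end{proof}

\end{document}
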